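\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathptmx}

\newcommand{\tinytitle}[1]{\paragraph{#1}}
\newcommand{\eop}{\hbox{}\hfill$\Box$\par\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inter}{\mathrm{int}}

\begin{document}

\title{Null Cases Are Not Free:\\ Memory Lower Bounds for Degenerate Inputs\\ in the Real-Number Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Algorithms are often designed for inputs in general position, on the understanding that symbolic perturbation or a small modification will handle the rest. Jacobs showed that for combinatorial optimization problems with continuous costs a suitable tie breaking policy always exists, and asked when one can be implemented at no extra cost. We prove that it sometimes cannot, and that no other treatment of the degenerate inputs helps. The results are unconditional. They concern algorithms that compute exactly with real numbers, using semi-algebraic operations on a read-only input. Memory is the number of real registers.

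We give a problem with $2n+1$ weights and polynomial cost functions that is solved in two passes with two registers whenever no weight is zero. Solving all of its instances in $p$ passes requires $\Omega(\sqrt n/p)$ registers, even with bounded-error randomization, and this is tight for $2\le p\le\sqrt n$. A second problem gives a gap under random access. It is solved in time $O(T)$ with two registers unless one particular weight is zero, where $T$ is a parameter polynomially related to the input size. For every constant $r$, a deterministic algorithm with $r$ registers that solves all instances needs time $\Omega(T^{1+1/(r+2)})$ for infinitely many $T$. Finally, for a single pass over weights that range over a product of intervals, we show that degenerate inputs never require an additional register, provided that arbitrary semi-algebraic steps are allowed.
\end{abstract}

\section{Introduction}
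\label{sec:introduction}

Let $a_1,\gamma_1,\ldots,a_n,\gamma_n$ be nonnegative real numbers, and define
\begin{equation}
\label{eq:recurrence}
u_{n+1}=0, \qquad u_i=a_i+\gamma_i u_{i+1} \quad (i=n,\ldots,1).
\end{equation}
Thus $u_i$ is the value at time $i$ of the payments $a_i,a_{i+1},\ldots$ under the discount factors $\gamma_i,\gamma_{i+1},\ldots$. Suppose that the numbers can only be scanned from left to right and that we want the product $u_1u_2\cdots u_n$. The recurrence runs in the wrong direction, but two passes and two registers are enough. The first pass computes $u_1=a_1+\gamma_1a_2+\gamma_1\gamma_2a_3+\cdots$. The second pass obtains the other factors from $u_{i+1}=(u_i-a_i)/\gamma_i$.

This method fails when some $\gamma_i$ is zero, which looks like a harmless corner case. The bad inputs form a null set, they are recognized at a glance, and the function to be computed is a polynomial. One would assume without loss of generality that no weight is zero and leave the rest to the reader. The reader would not succeed. We show that every algorithm that handles this case in a constant number of passes needs $\Omega(\sqrt n)$ registers.

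\tinytitle{Motivation.}
Assumptions of general position are usually justified by symbolic perturbation~\cite{EM90,Yap90,EC95,Seidel98}. In geometry this justification has a known weakness: the answer for a perturbed input may say little about the original input. Jacobs~\cite{Jacobs09} observed that weighted combinatorial optimization is free of this weakness. The cost of each solution is continuous in the weights, so a solution that is optimal arbitrarily close to an instance is optimal for the instance itself. He called a set of instances without interior points a \emph{null case}. He proved that every algorithm, viewed as a decision tree with continuous branching functions, has a tie breaking policy under which null cases can be ignored. This covers solution quality, and it covers runtime and memory as far as they depend only on the path taken in the tree.

The theorem does not account for the cost of carrying out the policy, and \cite{Jacobs09} closes by asking when perturbation can be added without increasing the runtime. Behind this lies a question that does not refer to any particular method. \emph{Can a null case make an optimization problem with continuous costs harder?} If the answer were always no, then an algorithm for general position would establish an upper bound for the whole problem.

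\tinytitle{Our contribution.}
We show that the answer is yes for memory, and for time when memory is limited. Our algorithms compute exactly with real numbers and have read-only access to the weights. The lower bounds allow arbitrary semi-algebraic operations and any finite amount of discrete memory, and they charge only for real registers and for reading weights. They apply to all such algorithms, whether or not these are obtained by perturbation.

The main result (Theorem~\ref{thm:passes}) concerns the problem of choosing the smaller of $u_1\cdots u_n$ and one further weight. Outside the null case that some weight is zero, two passes and two registers suffice. On all instances, $p$ passes and $r$ registers suffice only if $pr\ge\lfloor\sqrt n\rfloor-1$, even for randomized algorithms with bounded error. This trade-off is tight up to a constant factor for $2\le p\le\sqrt n$. Hence the null case raises the memory of two-pass algorithms from constant to $\Theta(\sqrt n)$, and it raises the time of scanning algorithms with constantly many registers from $O(n)$ to $\Theta(n^{3/2})$.

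Sequential access is not the only source of such gaps. Theorem~\ref{thm:ram} gives a shortest path problem with nonlinear edge lengths that a real RAM solves with constant memory in time $O(T)$ outside a single hyperplane. The number of weights is between $T$ and $O(T^4)$. Every deterministic algorithm with a constant number $r$ of registers that also handles the hyperplane needs time $\Omega(T^{1+1/(r+2)})$ for infinitely many $T$.

On the positive side, Theorem~\ref{thm:onepass} shows that the second pass is essential. If the weights range over a product of intervals, then a one-pass algorithm that is correct outside a null case can be replaced by one that is correct everywhere and has the same number of registers. Its steps are semi-algebraic, but we do not bound their complexity.

The reason for the lower bounds is easy to state. For tiny $\epsilon\neq0$, the number $y_1+\epsilon y_2+\epsilon^2y_3+\cdots$ behaves like a stack. It reveals $y_1$ up to a tiny error. Once $y_1$ has been read again, it can be removed, and $y_2$ is revealed before it is read. One register thus gives an algorithm advance knowledge of many numbers in turn, with errors that vanish as $\epsilon\to0$. We prove that at $\epsilon=0$ there is no substitute for this register.

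\tinytitle{Paper organization.}
Section~\ref{sec:math} collects the tools from real geometry, and Section~\ref{sec:model} defines the model. The main result is proved in Section~\ref{sec:passes}. Section~\ref{sec:ram} treats random access, and Section~\ref{sec:onepass} treats a single pass. Related work, the limits of our results and open problems are discussed in Section~\ref{sec:summary}.

\section{Mathematical background}
\label{sec:math}

A subset of $\RR^d$ is \emph{semi-algebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. A map is semi-algebraic if its graph is. Finite sets are regarded as subsets of $\RR$, and \emph{smooth} means $C^\infty$. Every set that is first-order definable from semi-algebraic sets is semi-algebraic. We use cylindrical cell decomposition and the following standard facts; see \cite{BCR98,vdD98}.

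\begin{lemma}
\label{lemma:facts}
Let $D$ be a finite set.
\begin{itemize}
\item[a)] Let $f$ be a semi-algebraic map into $D\times\RR^k$ whose domain contains a non-empty open set $O\subseteq\RR^d$. Then $O$ has a non-empty open subset on which the $D$-component of $f$ is constant and the other components are smooth. If $d>k$, then $f$ is not injective on $O$.
\item[b)] A semi-algebraic subset of $\RR^d$ without interior points has dimension less than $d$ and is nowhere dense. For all but finitely many $a$, its slice at first coordinate $a$ is nowhere dense in $\RR^{d-1}$.
\item[c)] A semi-algebraic set of dimension at most $k$ has a semi-algebraic injection into $D'\times\RR^k$ for some finite set $D'$.
\item[d)] If $X\subseteq Y\times Z$ is semi-algebraic and projects onto $Y$, then $X$ contains the graph of a semi-algebraic map from $Y$ to $Z$.
\end{itemize}
\end{lemma}

The rank of a continuously varying matrix is lower semicontinuous. Given finitely many such matrices on a non-empty open set, we can therefore pass to a non-empty open subset on which each has constant rank.

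The next lemma concerns a short summary of many blocks of variables. It says that some block can be changed freely without changing the summary, by adjusting only the blocks that come \emph{after} it.

\begin{lemma}
\label{lemma:compensate}
Let $O\subseteq(\RR^c)^q$ be non-empty and open, and let $f:O\to\RR^k$ be smooth with $k<q$. Then there are a point $e^*=(e_1^*,\ldots,e_q^*)\in O$, an index $i$, a neighborhood $V$ of $e_i^*$, and a continuous map $v:V\to(\RR^c)^{q-i}$ with $v(e_i^*)=(e_{i+1}^*,\ldots,e_q^*)$, such that for all $e\in V$ the point $(e_1^*,\ldots,e_{i-1}^*,e,v(e))$ lies in $O$ and
\[
f(e_1^*,\ldots,e_{i-1}^*,e,v(e))=f(e^*).
\]
\end{lemma}

\tinytitle{Proof.}
Let $\rho_i$ be the rank of the Jacobian of $f$ with respect to the blocks $i,\ldots,q$. After shrinking $O$, each $\rho_i$ is constant. We have $k\ge\rho_1\ge\cdots\ge\rho_{q+1}=0$ and $k<q$, so $\rho_i=\rho_{i+1}$ for some $i$. Call this number $\rho$. Take any $e^*\in O$ and fix the first $i-1$ blocks.

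Choose $\rho$ components of $f$ whose Jacobian with respect to the blocks $i+1,\ldots,q$ has rank $\rho$ at $e^*$. By the implicit function theorem there is a continuous map $v$ through $e^*$ that keeps these components constant. As a function of the blocks $i,\ldots,q$, the map $f$ has constant rank $\rho$. By the rank theorem, its other components are functions of the chosen ones near $e^*$, so they stay constant as well. \eop

The last tool is needed only in Section~\ref{sec:onepass}. A family $(G_b)_{b\in B}$ of sets is semi-algebraic if $B$ and $\{(b,y)\mid b\in B,\ y\in G_b\}$ are semi-algebraic.

\begin{lemma}[Hausdorff limits \cite{LS04}, see also \cite{Broecker92}]
\label{lemma:limits}
Let $(G_b)_{b\in B}$ be a semi-algebraic family of non-empty compact subsets of a bounded box, with $\dim B\le k$. Then the closure of this family in the Hausdorff metric is a semi-algebraic family with a parameter set of dimension at most $k$.
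\end{lemma}

\section{Weighted problems and register algorithms}
\label{sec:model}

We use the problem model of \cite{Jacobs09}, with real weights. A \emph{weighted combinatorial optimization problem} is a set of structures. A structure consists of a domain $W$ of weight vectors that is contained in the closure of its interior, a set $L$ of feasible solutions, and a continuous function $\cost(\cdot,l):W\to\RR$ for each $l\in L$. An instance is a structure together with some $w\in W$, and the task is to find an $l$ minimizing $\cost(w,l)$. A \emph{null case} is a set of instances whose weight vectors, for each structure, form a set without interior points. All domains in this paper are products of intervals.

Decision trees do not say what an algorithm has to remember, so we add a notion of memory.

\begin{definition}
\label{def:machine}
A \emph{machine with $r$ registers} for a given structure has the state set $\Sigma=D\times\RR^r$, where $D$ is a finite set of \emph{discrete states}. It has an initial state and a semi-algebraic transition map $\Delta:\Sigma\times\RR\to\Sigma$. Each discrete state either names a weight or is a halting state, labeled with a solution or with ``failure''. In a state $\sigma$ that names the weight $w_i$, the machine \emph{reads} $w_i$ and moves to $\Delta(\sigma,w_i)$. The machine must halt on every instance.

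A machine makes \emph{$p$ passes} if it reads all weights in their given order $p$ times and then halts. An \emph{algorithm} provides a machine for each structure. A \emph{randomized algorithm} provides a probability distribution on countably many machines, each of which obeys the stated resource bounds.
\end{definition}

Consider a real RAM with read-only input, write-only output, $r$ real registers, real constants, comparisons and the operations $+,-,\times,/,\sqrt{\ }$, whose runtime is bounded for each structure. It is a machine in the above sense: the discrete state records the number of reads and the outcomes of all comparisons so far. The definition grants more than this. The machine may depend on the structure in any way, the size of $D$ is not restricted, and computation between two reads is free. Some restriction on $\Delta$ is unavoidable, because an arbitrary map could encode many reals in one. Multi-pass and constant-workspace algorithms in related models are studied in \cite{MP80,CC07,AMRW11}.

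In lower bounds, time is the number of reads. The algorithms for general position in Sections~\ref{sec:passes} and~\ref{sec:ram} use none of the extra freedom. They are uniform real RAM programs with the four arithmetic operations, constant scratch space and a constant number of integer counters of logarithmic length, and their time bounds count all operations.

\section{Null cases and multi-pass algorithms}
\label{sec:passes}

The problem DISCOUNT has one structure for each $n$. Its weights are
\[
a_1,\gamma_1,a_2,\gamma_2,\ldots,a_n,\gamma_n,\theta\ \ge\ 0,
\]
in this order. There are two feasible solutions. The first costs $F=u_1u_2\cdots u_n$, with the $u_i$ from Equation~\ref{eq:recurrence}, and the second costs $\theta$. Both costs are polynomials in the weights.

We begin by describing the hard instances. Let $q\ge1$ satisfy $q(q+1)\le n$. The first $q(q+1)$ pairs $(a_i,\gamma_i)$ are divided into $q$ \emph{episodes}, each of the form
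\[
(z_1,1),\ (z_2,1),\ \ldots,\ (z_q,1),\ (y,0)
\]
with its own positive numbers $z_1,\ldots,z_q,y$. All remaining pairs are $(1,0)$, and $\theta$ is positive. Such an episode contributes the factor
\[
P(z,y)=y\prod_{j=1}^q\,(y+z_j+z_{j+1}+\cdots+z_q)
\]
to $F$. The polynomial $P(z,\cdot)$ determines $z$, because its nonzero roots in increasing order are the numbers $-(z_j+\cdots+z_q)$ for $j=1,\ldots,q$.

Write $e_i\in\RR_{>0}^{q+1}$ for the data $(z,y)$ of episode $i$, and let $e=(e_1,\ldots,e_q)$. Then $F(e)=P(e_1)\cdots P(e_q)$. Let $E$ be the set of all these instances, with coordinates $(e,\theta)$, and let $H\subset E$ be the hypersurface $\theta=F(e)$. We say that a machine \emph{errs} on an instance if it does not return an optimal solution.

\begin{lemma}
\label{lemma:main}
Let $pr<q$. Every $p$-pass machine with $r$ registers errs on instances of $E\setminus H$ that are arbitrarily close to any given point of $H$.
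\end{lemma}

\tinytitle{Proof.}
Let $U\subseteq E$ be an open neighborhood of the given point. The proof has three steps. We find an episode about which nothing is carried from one pass to the next. We then find two beginnings of this episode that the machine cannot tell apart. Finally we exchange them.

\emph{Step 1.} Let $f(e)\in\Sigma^p$ be the list of states at the ends of the $p$ passes on the instance $(e,F(e))\in H$. The last of these states determines the output. The map $f$ is semi-algebraic. By Lemma~\ref{lemma:facts}a there is a non-empty open set of vectors $e$ with $(e,F(e))\in U$ on which the discrete components of $f$ are constant and its $pr$ real components are smooth.

As $pr<q$, Lemma~\ref{lemma:compensate} applies. It gives an index $i$, an open box $Z\times Y\subseteq\RR_{>0}^q\times\RR_{>0}$, and instances $w(z,y)\in H\cap U$ that depend continuously on $(z,y)\in Z\times Y$ and have the following properties.
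\begin{itemize}
\item Episode $i$ of $w(z,y)$ has the data $(z,y)$.
\item The episodes $1,\ldots,i-1$ are the same in all $w(z,y)$.
\item The states at the ends of the passes are the same for all $w(z,y)$. In particular, so is the output.
\end{itemize}
Let $w(z,y)[z']$ be the instance obtained from $w(z,y)$ by replacing $z$ with $z'$ in episode $i$. All other weights, including $\theta$, remain unchanged. By continuity we can shrink the box so that $w(z,y)[z']\in U$ for all $z,z'\in Z$ and $y\in Y$.

\emph{Step 2.} On all instances $w(z,y)$, the $k$-th pass starts in the same state and reads the same weights before episode $i$. It therefore enters episode $i$ in a state $\sigma_k$ that depends on neither $z$ nor $y$. Let $\mu_k(z)$ be the state reached from $\sigma_k$ by reading $z_1,1,\ldots,z_q,1$. The map $\mu=(\mu_1,\ldots,\mu_p)$ is semi-algebraic and has $pr<q$ real components. By Lemma~\ref{lemma:facts}a there are $z\ne z'$ in $Z$ with $\mu(z)=\mu(z')$.

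The polynomials $P(z,\cdot)$ and $P(z',\cdot)$ are different, so they differ at some $y\in Y$. By symmetry we may assume $P(z,y)<P(z',y)$.

\emph{Step 3.} Compare the runs on $w(z,y)$ and $w(z,y)[z']$. Suppose that they start pass $k$ in the same state. Then both enter episode $i$ in state $\sigma_k$, and both are in state $\mu_k(z)=\mu_k(z')$ just before reading $y$. From there on they read the same weights, so they end the pass in the same state. By induction on $k$ they have the same output. The same argument applies to $w(z',y)$ and $w(z',y)[z]$. Hence the output on $w(z,y)[z']$ equals the output on $w(z',y)[z]$.

Both $w(z,y)$ and $w(z',y)$ satisfy $F=\theta$, and all factors of $F$ are positive. Thus $F>\theta$ on $w(z,y)[z']$, while $F<\theta$ on $w(z',y)[z]$. Both instances lie in $U\setminus H$, and the machine errs on one of them. \eop

\begin{theorem}
\label{thm:passes}
The following statements hold for DISCOUNT in the model of Section~\ref{sec:model}.
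\begin{itemize}
\item[a)] Outside the null case that some $\gamma_i$ is zero, it is solved in two passes with two registers and $O(n)$ operations.
\item[b)] Every $p$-pass algorithm with $r$ registers that solves all instances satisfies $pr\ge\lfloor\sqrt n\rfloor-1$. The same holds for a randomized algorithm whose error probability on every instance is at most some $\beta<1/2$.
\item[c)] For $2\le p\le\sqrt n$, all instances can be solved deterministically in $p$ passes with $O(\sqrt n/p)$ registers.
\end{itemize}
\end{theorem}

\tinytitle{Proof.}
For part a), start with $u=0$ and $g=1$. In the first pass, set $u\leftarrow u+ga_i$ on reading $a_i$, and $g\leftarrow g\gamma_i$ on reading $\gamma_i$. Afterwards $u=u_1$. Reset $g$ to $1$. In the second pass, set $g\leftarrow gu$ and then $u\leftarrow u-a_i$ on reading $a_i$. On reading $\gamma_i$, set $u\leftarrow u/\gamma_i$, or record a failure if $\gamma_i=0$. Unless a failure has occurred, $u=u_i$ holds just before $a_i$ is read. So $g=F$ when $\theta$ is read, and one comparison gives the answer.

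For part b), let $q=\lfloor\sqrt n\rfloor-1$ and assume $pr<q$. A deterministic algorithm errs by Lemma~\ref{lemma:main}. Now consider a randomized algorithm with machines $M_1,M_2,\ldots$, and let $B_k$ be the semi-algebraic set of instances in $E\setminus H$ on which $M_k$ errs. Take a cylindrical decomposition of $E$, with $\theta$ as the last coordinate, that is compatible with $H$ and $B_k$. Over each open cell in the space of the vectors $e$, the hypersurface $H$ and the two bands adjacent to it form an open set. By Lemma~\ref{lemma:main}, one of the two bands meets $B_k$, and hence is contained in $B_k$.

The open cells cover almost all $e$, so some $e$ lies in an open cell for every $k$. Each $M_k$ then errs on $(e,F(e)+\delta)$ for all sufficiently small $\delta>0$, or on $(e,F(e)-\delta)$ for all sufficiently small $\delta>0$. One of these alternatives has probability at least $1/2$. On that side of $H$, the error probability exceeds $\beta$ once $\delta$ is small enough.

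For part c), cut the sequence of pairs after every $i$ with $\gamma_i=0$, and again call the pieces episodes. While scanning an episode that begins at index $h$, we can maintain
\[
G_i=\gamma_h\cdots\gamma_{i-1}\ne0
\qquad\text{and}\qquad
A_i=\sum_{h\le j<i}G_ja_j
\]
for the current index $i$. At the end of the episode we know $u_h$, and every index $i$ of the episode satisfies
\begin{equation}
\label{eq:recover}
u_i=(u_h-A_i)/G_i .
\end{equation}
Let $k=\lceil\sqrt n\rceil$. An episode is \emph{long} if it has more than $k$ pairs and \emph{short} otherwise. There are at most $k$ long episodes. Partition $\{1,\ldots,k\}$ into $\lfloor p/2\rfloor$ sets $J$ of size $O(\sqrt n/p)$, and spend two passes on each $J$.

In the first of these passes, store $(A_i,G_i)$ for those pairs whose position in the current episode belongs to $J$. If the episode turns out to be short, multiply the corresponding $u_i$ into a running product. If it turns out to be the $j$-th long episode with $j\in J$, keep $u_h$ and record $h$ in the discrete state. At the end of each episode, discard the stored pairs. In the second pass, use Equation~\ref{eq:recover} to multiply in all $u_i$ of the long episodes that were kept. In total every $u_i$ is multiplied in exactly once, and $O(\sqrt n/p)$ registers are in use at any time. \eop

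The algorithm of part a) is a decision tree with the polynomial branching functions $\gamma_1,\ldots,\gamma_n$ and $F-\theta$, so the results of \cite{Jacobs09} apply to it. A perturbation into the positive orthant sends every tie $\gamma_i=0$ to the branch $\gamma_i>0$, and the resulting tree is correct on all instances. Theorem~\ref{thm:passes} shows that this tree cannot be evaluated with the original resources. The hypothesis in \cite[Theorem~2b]{Jacobs09} that memory depends only on the tree path is therefore a real restriction.

The proof also separates approximate from exact computation of polynomials.

\begin{corollary}
\label{cor:border}
The polynomial $P(e_1)\cdots P(e_q)$ in $q(q+1)$ variables is a coefficientwise limit of polynomials that are computed in two passes with two registers, using only $+,-,\times$ and real constants. Every $p$-pass machine with $r$ registers that reads the variables in the same order and ends with the exact value in a register satisfies $pr\ge q$.
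\end{corollary}

\tinytitle{Proof.}
Replace the zero discount factors in the episodes by a constant $\epsilon\neq0$. The divisions in part a) become multiplications by the constants $1$ and $1/\epsilon$, and the computed polynomial tends to the given one as $\epsilon\to0$. A machine for the exact value could compare it with $\theta$ in its final step and would never err on $E$. Lemma~\ref{lemma:main} excludes this for $pr<q$. \eop

\section{Random access}
\label{sec:ram}

With random access, DISCOUNT is easy, because the weights can be read from right to left. In this section we construct a problem that itself dictates the order in which certain values are needed. We call it ROUTE.

Its structures are indexed by an integer $m\ge1$ and an even integer $K\ge m^2$. Put
\[
b_j=K^{j+1}\quad(0\le j\le m),\qquad T=b_m,\qquad N=KT .
\]
All weights range over $\RR$. There is one weight $\epsilon$, and there is a vector $x$ of weights divided into blocks $1,\ldots,m$, where block $j$ has $b_j$ entries. Let $y_j$ be the sum of block $j$, and in this section let
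\[
u_j=y_j+\epsilon y_{j+1}+\cdots+\epsilon^{m-j}y_m .
\]

The remaining weights are called \emph{thresholds}. A \emph{search tree for the key $u$} is a balanced binary tree in which each internal node has a threshold $z$ of its own. The edge to the left child has length $\max\{0,u-z\}$, and the edge to the right child has length $\max\{0,z-u\}$. There is always a path of length zero from the root to a leaf. If the thresholds increase from left to right, they divide the real line into open intervals, one for each leaf. For $u$ in the $k$-th interval, the path of length zero is unique and ends in the $k$-th leaf.

We connect such trees to form a directed acyclic graph. It has a \emph{station} $(\tau,v)$ for all integers $0\le\tau<2T$ and $1\le v\le N$. Stations with $\tau\ge T$ are terminal. Every other station $(\tau,v)$ is the root of a search tree for the key $0$ with $m$ leaves, its \emph{selector}. The $j$-th leaf of the selector is the root of a search tree for the key $u_j$ with $N$ leaves, and the $v'$-th leaf of this tree is the station $(\tau+b_{j-1},v')$. The thresholds in these $m+1$ trees are the thresholds \emph{of} the station.

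A feasible solution is a path from $(0,1)$ to a terminal station, and its cost is its length. The costs are continuous, and the optimum is always zero. Since $mK^2\le T$, the number of weights is $O(mTN^2)=O(T^4)$.

\begin{theorem}
\label{thm:ram}
The following statements hold for the structure $(m,K)$ of ROUTE in the model of Section~\ref{sec:model}, with random access to the weights.
\begin{itemize}
\item[a)] Outside the null case $\epsilon=0$, it is solved with two registers in time $O(T)$. The implied constant is absolute.
\item[b)] Every deterministic machine with $r<m$ registers that solves all instances makes at least $KT/2$ reads on some instance with $\epsilon=0$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:ram}
For every constant $r$, a deterministic algorithm with $r$ registers that solves all instances of ROUTE needs time at least $\frac12T^{1+1/(r+2)}$ on infinitely many structures. A deterministic algorithm that solves all instances in time $O(T)$ needs $\Omega(\log T/\log\log T)$ registers on infinitely many structures.
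\end{corollary}

The first claim follows by taking $m=r+1$ and letting $K$ grow. The second follows by taking $K=m^2$ for large even $m$.

The next lemma says that $r$ registers cannot help with all $m$ block sums at once. We write $\mathbf 1_j$ for the indicator vector of block $j$, which is the gradient of $y_j$ with respect to $x$.

\begin{lemma}
\label{lemma:level}
Let $U$ be a linear space of dimension less than $m$, consisting of vectors indexed by the coordinates of $x$. Then there is a $j\in\{1,\ldots,m\}$ such that every vector of $U$ differs from $\mathbf 1_j$ in more than $b_j/2$ coordinates.
\end{lemma}

\tinytitle{Proof.}
Suppose that for each $j$ some $\xi_j\in U$ agrees with $\mathbf 1_j$ outside a set $I_j$ of at most $b_j/2$ coordinates. As $(b_1+\cdots+b_j)/2<b_j$, block $j$ has a coordinate outside $I_1\cup\cdots\cup I_j$. In this coordinate $\xi_j$ is $1$ and $\xi_1,\ldots,\xi_{j-1}$ are $0$. So $\xi_1,\ldots,\xi_m$ are linearly independent, a contradiction. \eop

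\tinytitle{Proof of Theorem~\ref{thm:ram}.}
For part a), compute $u_1$ by Horner's rule in time $O(T)$ and keep it in the first register. Then follow edges of length zero, writing them to the output. When a selector leads to its $j$-th leaf, compute $u_j$ in the second register by applying $u_{i+1}=(u_i-y_i)/\epsilon$ for $i=1,\ldots,j-1$. This takes time $O(b_{j-1})$. Descending the two trees takes time $O(\log m+\log N)$, which is $O(K)$ because $m\le\sqrt K$. So a station that increases $\tau$ by $b_{j-1}\ge K$ costs $O(b_{j-1})$, and the total is $O(T)$.

For part b), we consider only instances with $\epsilon=0$, so that $u_j=y_j$. Open sets are meant relative to this hyperplane. Call a station $(\tau,v)$ \emph{reached} if there are a non-empty open set $O$ of instances and a path $\pi$ from $(0,1)$ to $(\tau,v)$ with the following properties, where $t=K\tau/2$.
\begin{itemize}
\item[(i)] On all instances in $O$ the machine makes at least $t$ reads and passes through the same discrete states up to time $t$. None of these $t$ reads is a threshold of $(\tau,v)$.
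\item[(ii)] On all instances in $O$, every edge of $\pi$ has length zero and its sibling edge has positive length.
\end{itemize}
By (ii), every optimal solution for an instance in $O$ begins with $\pi$. The station $(0,1)$ is reached. We show that if a non-terminal station $(\tau,v)$ is reached, then so is a station with a larger first component. Eventually a terminal station is reached, and (i) proves the theorem.

\emph{Choosing a block.} Neither property involves the thresholds of $(\tau,v)$. We may therefore assume that $O=O'\times\RR^d$, where $\RR^d$ is the space of these thresholds and $O'$ is open in the other coordinates. The register contents at time $t$ are given by a semi-algebraic map, whose restriction to $O'$ we call $R$. Shrink $O'$ so that $R$ is smooth and so that, for every set $I$ of coordinates of $x$, the Jacobian of $(R,x_I)$ with respect to $x$ has constant rank.

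Fix a point of $O'$. Let $U$ be the span of the gradients, with respect to $x$, of the $r$ components of $R$ at this point. Choose $j$ by Lemma~\ref{lemma:level}. For every $I$ with $|I|\le b_j/2$, the vector $\mathbf 1_j$ is then not in the row space of the Jacobian of $(R,x_I)$. So the kernel of this Jacobian contains a direction in which $y_j$ changes. As the rank is constant, there is a smooth vector field near the fixed point that moves only $x$, leaves $R$ and $x_I$ constant, and increases $y_j$ at unit speed. Let $\phi^I_\eta$ be its flow for time $\eta$.

There are finitely many sets $I$. Hence there are a number $\delta>0$ and a non-empty open set $O''\subseteq O'$ such that, for all these $I$ and all $|\eta|<\delta$, the map $\phi^I_\eta$ is a diffeomorphism from $O''$ onto an open subset of $O'$. We extend it to $O''\times\RR^d$ by the identity on $\RR^d$.

\emph{Running the machine.} Let $O_1$ be the set of instances in $O''\times\RR^d$ for which
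\begin{itemize}
\item the thresholds of the selector of $(\tau,v)$ are strictly increasing and $0$ lies in their $j$-th interval, and
\item the thresholds of the tree for $u_j$ at $(\tau,v)$ are strictly increasing and lie in $(y_j-\delta,y_j+\delta)$.
\end{itemize}
This set is non-empty and open. Put $\tau'=\tau+b_{j-1}$ and $t'=t+b_j/2=K\tau'/2$. By Lemma~\ref{lemma:facts}a we can shrink $O_1$ so that all its instances produce the same discrete states up to time $t'$, or up to halting if that happens earlier. Let $I$ be the set of coordinates of $x$ that are read after time $t$ in this common run. Then $|I|\le b_j/2$.

For $w\in O_1$ and $|\eta|<\delta$, the instance $\phi^I_\eta(w)$ lies in $O$. At time $t$ the machine therefore has the same discrete state on $\phi^I_\eta(w)$ as on $w$, and it has the same registers because the flow preserves $R$. The two instances also agree in $x_I$ and in all thresholds. Thus $\phi^I_\eta(w)$ produces the same discrete states as $w$ up to time $t'$ or halting. On the other hand, by choosing $\eta$ we can move $y_j$ into any of the $N$ intervals of the tree for $u_j$. So for every $v'$ there is an $\eta$ such that all optimal solutions for $\phi^I_\eta(w)$ visit $(\tau',v')$.

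\emph{Choosing the next station.} A path visits at most one station with first component $\tau'$. If the machine halted by time $t'$, it would thus err on one of the instances $\phi^I_\eta(w)$. So it makes at least $t'$ reads. As $t'<KT=N$, there is a $v'$ such that no threshold of $(\tau',v')$ is among the first $t'$ reads. Fix $w\in O_1$ and an $\eta$ that moves $y_j$ into the $v'$-th interval. A sufficiently small neighborhood of $\phi^I_\eta(w)$ in the open set $\phi^I_\eta(O_1)$ satisfies (i) and (ii) for $(\tau',v')$. \eop

\section{A single pass}
\label{sec:onepass}

Both algorithms for general position remove a value from a register by reading it a second time. We now show that a null case cannot increase the number of registers when there is only one pass. The result is an existence statement, with no bound on the complexity of the new transition map or on the number of discrete states.

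\begin{theorem}
\label{thm:onepass}
Consider a structure whose weight domain is a product $J_1\times\cdots\times J_n$ of intervals of positive length. If a one-pass machine with $r$ registers solves all instances outside a null case, then some one-pass machine with $r$ registers solves all instances.
\end{theorem}

\tinytitle{Proof.}
After applying a semi-algebraic homeomorphism to each coordinate, we may assume that the intervals are bounded. Let $Q_i$ be the closure of $J_{i+1}\times\cdots\times J_n$, so that $Q_n$ is a single point. Let $\Lambda$ be the finite set of outputs of the given machine, and let $\Sigma_i$ be the set of states that it can be in after $i$ reads. The set $\Sigma_i$ is semi-algebraic of dimension at most $r$.

For $\sigma\in\Sigma_i$ and $l\in\Lambda$, let $X_l(\sigma)$ be the set of continuations $(w_{i+1},\ldots,w_n)$ that lead from $\sigma$ to the output $l$. Define the compact set
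\[
G(\sigma)=\bigcup_{l\in\Lambda}\cl\bigl(\inter\,X_l(\sigma)\bigr)\times\{l\}\ \subseteq\ Q_i\times\Lambda ,
\]
with interior and closure taken in $\RR^{n-i}$. By Lemma~\ref{lemma:facts}b, the continuations that lie in no set $\inter\,X_l(\sigma)$ form a nowhere dense set. Hence $G(\sigma)$ projects onto $Q_i$. Let $\mathcal G_i$ be the closure of $\{G(\sigma)\mid\sigma\in\Sigma_i\}$ in the Hausdorff metric. This family is compact, and all its members project onto $Q_i$. By Lemma~\ref{lemma:limits} it is semi-algebraic, with a parameter set of dimension at most $r$.

We claim that for every $i<n$, $G\in\mathcal G_i$ and $a\in J_{i+1}$ there is a $G'\in\mathcal G_{i+1}$ with
\begin{equation}
\label{eq:step}
\{a\}\times G'\subseteq G .
\end{equation}
First let $G=G(\sigma)$. By Lemma~\ref{lemma:facts}b, for all but finitely many $a$ the points $y$ with $(a,y)\in\bigcup_l\inter\,X_l(\sigma)$ are dense in $Q_{i+1}$. Take such an $a$ and let $\sigma'=\Delta(\sigma,a)$. For each $l$, the points $y$ with $(a,y)\in\inter\,X_l(\sigma)$ are then dense in $\inter\,X_l(\sigma')$. Taking closures gives Equation~\ref{eq:step} with $G'=G(\sigma')$.

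For arbitrary $G$ and $a$, choose states $\sigma_k$ with $G(\sigma_k)\to G$. Choose $a_k\to a$ such that $a_k$ is not one of the finitely many exceptions for $\sigma_k$. A subsequence of the sets $G(\Delta(\sigma_k,a_k))$ converges to some $G'\in\mathcal G_{i+1}$, and the inclusion passes to the limit. This proves the claim.

After $i$ reads, the new machine stores a parameter of a set $G_i\in\mathcal G_i$. By Lemma~\ref{lemma:facts}c this takes $r$ registers and finitely many discrete states. It starts with $G_0=G(\sigma_0)$, where $\sigma_0$ is the old initial state. On reading $w_{i+1}$ it passes to a set $G_{i+1}$ with $\{w_{i+1}\}\times G_{i+1}\subseteq G_i$. By the claim and Lemma~\ref{lemma:facts}d, this can be done by a semi-algebraic map. The final set $G_n$ is a non-empty subset of $\Lambda$. The machine outputs its first element $l$, and by construction $(w,l)\in G_0$.

This means that $w\in\cl(\inter\,X_l(\sigma_0))$. A null case has no interior points, so $w$ is a limit of instances outside the null case on which the old machine outputs $l$. Thus $l$ is a feasible solution and is optimal for these instances. By continuity of the costs it is optimal for $w$. \eop

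\section{Summary, discussion of related and future work}
\label{sec:summary}

Continuity of the costs guarantees that an optimal answer on a null case can be obtained as a limit of answers outside it. We have shown that the resources needed to find this answer do not pass to the limit. In the real-number model, assuming that no weight is zero can reduce the memory of a two-pass algorithm from $\Theta(\sqrt n)$ registers to two. With random access and any fixed number of registers, it can save a polynomial factor in deterministic time. A memory bound that was proved under an assumption of general position therefore needs a separate argument for the degenerate inputs.

\tinytitle{Limitations.}
We count exact real numbers and make no claim about bit complexity. We do not separate running times when both random access and unlimited memory are available. The running times in Theorem~\ref{thm:ram} are smaller than the number of weights, and its lower bound is proved only for deterministic algorithms. Both of our problems have nonlinear costs.

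\tinytitle{Discussion of related results.}
General perturbation schemes were given by Edelsbrunner and M\"ucke~\cite{EM90}, Yap~\cite{Yap90}, and Emiris and Canny~\cite{EC95}; see also Seidel~\cite{Seidel98} and Irving and Green~\cite{IG13}. Their overhead grows with the degree of the expressions involved. Burnikel, Mehlhorn and Schirra~\cite{BMS94} and Avis, Bremner and Seidel~\cite{ABS97} showed that perturbing an input can greatly enlarge the object that an algorithm constructs. These are objections to particular methods, and they leave open whether another algorithm handles the degenerate inputs at no cost. Lower bounds are known for \emph{detecting} degeneracy, for example for element distinctness~\cite{BenOr83} and, in a restricted model, for collinearity~\cite{ES95}. There the required answer changes abruptly on the degenerate inputs, which is the situation that the model of \cite{Jacobs09} excludes. We are not aware of an earlier unconditional separation between general position and all instances for optimization problems with continuous costs.

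Several ingredients of our proofs have a history. Running a contracting recurrence in the opposite direction in order to save memory is familiar from reversible learning~\cite{MDA15}. Lower bounds on the number of real values that must be communicated, proved by ranks of derivatives, go back to Abelson~\cite{Abelson80}. The arrangement of $\sqrt n$ blocks of length $\sqrt n$, analyzed by fixing a prefix of the stream, resembles the argument of Magniez, Mathieu and Nayak~\cite{MMN14} for well-parenthesized expressions. The point here is that such an argument can succeed on a null case of a problem that is easy everywhere else.

Corollary~\ref{cor:border} is a statement about border complexity. Gaps between limits and exact computation are known in other restricted models, notably for algebraic branching programs of width two~\cite{AW16,BIZ18}. Our lower bound allows arbitrary semi-algebraic steps and a growing number of registers. Theorem~\ref{thm:onepass} is similar in spirit to the fact that Nisan's rank characterization~\cite{Nisan91} makes the width of read-once oblivious algebraic branching programs stable under limits. For limits of unrestricted circuits see B\"urgisser~\cite{Buergisser04}.

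\tinytitle{Directions for future work.}
The main open question is whether a null case can cost more than a constant factor in time on a real RAM with unlimited memory. It is also open whether $\sqrt n$ is the largest possible gap for algorithms with constantly many passes and registers. For random access, we do not know whether the product of time and memory can grow by a polynomial factor. Finally, it would be interesting to know whether any of these gaps occurs for a problem whose costs are linear in the weights.

\end{document}
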